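# Sum-of-Squares Imaging of Forest-Sparse Data Without Recovering the Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many compressive measurements are needed when the only required output is the sum-of-squares (SoS) image of forest-sparse data. Suppose that $T$ channels of length $N$ share an unknown wavelet subtree with $k\ge T^3$ nodes, have comparable energies, and are measured separately. Recovering the channels takes $\Theta(Tk)$ measurements. We prove that the SoS image, to a small fixed relative error, takes $\Theta(k\sqrt T)$ measurements with Gaussian blocks and $\Theta(k\log^2T)$ with the best block-diagonal matrix. The last lower bound holds for every block-diagonal design and every decoder. In contrast, $\mathcal O(k)$ measurements suffice if channels may be mixed, and joint sparsity without the tree can require $\Omega(k\min\{T,\log(N/k)\})$. We also quantify the effects of the accuracy and of unequal channel energies. The decoders run in polynomial time and are stable for approximately forest-sparse data.

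## I. Introduction

Multi-channel imaging systems often acquire many images and display one. The standard combination is the pixelwise root sum of squares [4]. It has far fewer degrees of freedom than the channels, so it may be cheaper to sense.

### A. Forest Sparsity and Channel Recovery

Chen, Li and Huang [1] call multi-channel data *forest-sparse* if all channels are supported on one rooted subtree. They give the bound $\mathcal O(Tk+\log(N/k))$ for dense sub-Gaussian matrices, and the same bound for block-diagonal matrices when the channel energies are equal. The term $Tk$ counts the unknown values and cannot be removed.

In their parallel MRI (pMRI) application, however, the channels are an intermediate result. Following [5], they reconstruct all coil images and then form the SoS image. The count $Tk$ does not apply to this final image.

### B. Fewer Measurements Than the Sparsity

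Some information survives when each channel has only $M\ll k$ measurements. Ramesh, Murthy and Tyagi [7], [8] showed that Gaussian matrices reveal a common support from $T=\Theta((k/M)^2\log N)$ channels. For deterministic data, they assume $M\gtrsim\log N$ and nonzero entries of comparable size. Azizyan, Krishnamurthy and Singh [6] found the same quadratic dependence on the compression factor for covariance estimation from uniformly random projections. The lower bounds in these works concern those particular ensembles.

### C. Sampling by Linear Sketches

An $\ell_2$ sampler uses linear measurements of a vector to draw a coordinate with probability roughly proportional to its square. It can be built from $\mathcal O(\log^2N)$ measurements [11], and Swartworth and Woodruff [12] recently proved this optimal.

For data that is sparse in the pixel basis, drawing $\mathcal O(k)$ samples suggests a cost of $k\log^2N$ for the SoS image. This approach pays for the ambient dimension. Sampling wavelet coefficients would also miss their cross terms, on which the SoS image depends. Moreover, a lower bound for one sample from one vector does not exclude a cheaper joint decoder.

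### D. Sum-of-Squares Recovery

We determine the cost of the SoS image itself, a question that to our knowledge has not been studied. For a fixed accuracy, compressing each channel by the factor $F=k/M$ requires $\Theta(F^2)$ channels with Gaussian blocks, but only $\Theta(F\log^2F)$ with the best blocks. Neither bound depends on $N$ or on the dynamic range of the coefficients.

### E. Paper Organization

Section II fixes the model. Section III states the measurement bounds, and Section IV gives the algorithms. Section V discusses applications and limitations, and Section VI concludes. The proofs are in the appendices.

## II. Background and Related Work

The pixels are the $N=2^{dl_{\max}}$ cells of a dyadic grid in $[0,1)^d$. A cube of level $l$ is a dyadic cube of side $2^{-l}$. Let $\{\phi_v\}$ be an orthonormal basis of $\mathbb R^N$ indexed by a rooted tree, and let $\mathcal S_k$ be the family of $k$-node subtrees containing the root.

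**Definition 1 (Local basis):** *The basis is $K$-local if every node has at most $K$ children and there are levels $l(v)\in\{0,\dots,l_{\max}\}$ such that:*

1. *$\phi_v(p)^2\le K2^{dl(v)}/N$ at every pixel $p$;*
2. *the support of a vector of level $l$ meets at most $K$ cubes of level $l$, and each such cube meets at most $K$ of these supports;*
3. *for each $k\le N$, some $S\in\mathcal S_k$ contains at least $k/K$ nodes with disjoint supports.*

The Haar and periodized Daubechies bases, with their usual trees, are local with $K$ independent of $N$. So is the pixel basis with any tree of bounded degree. We fix a local basis throughout. The constants $C,c>0$ depend only on $K$ and $d$, and may change from line to line. Note that $|\mathcal S_k|\le(eK)^k$.

For $X=[x_1;\dots;x_T]$, put
$$\theta_{vt}=\langle\phi_v,x_t\rangle,\qquad q_t=\|x_t\|^2,\qquad \mu_v=\sum_t\theta_{vt}^2,\qquad \mu(R)=\sum_{v\in R}\mu_v .$$
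All vector norms are Euclidean.

**Definition 2:** *The forest approximation error and the SoS image of $X$ are*
$$\sigma_k^2(X)=\min_{S\in\mathcal S_k}\mu(S^c),\qquad s(p)=\Big(\sum_t x_t(p)^2\Big)^{1/2}.$$
*The forest-sparse data of [1] is $\mathcal F_{T,k}=\{X:\sigma_k(X)=0\}$.*

We have $\|s\|=\|X\|$. As in [1], [3], the spread of energy over the channels is measured by
$$\Gamma_2=\frac{(\sum_tq_t)^2}{\sum_tq_t^2},\qquad \Gamma_\infty=\frac{\sum_tq_t}{\max_tq_t}.$$
For an integer $2\le\Gamma\le T$, let
$$\mathcal B_\Gamma=\{X:\|X\|\le1,\ \max_tq_t\le1/\Gamma\}.$$
For data of unit norm, this is the condition $\Gamma_\infty\ge\Gamma$.

**Definition 3:** *A block-diagonal design is a random tuple of $M\times N$ matrices $A_1,\dots,A_T$, with any joint law that does not depend on $X$. A decoder computes $\hat s$ from the vectors $A_tx_t$ and the random choices of the design. Its risk on a class of data is $\sup_X\mathbb E\|\hat s-s\|^2$.*

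Several of our tools come from earlier work. Squared back-projections are used in [6]–[8]. Geometric subsampling and random heavy-tailed scaling come from streaming algorithms [9], [10], and inverse-probability weighting from [14]. A Gaussian background with planted spikes is a standard hard instance [13], and our reduction to testing is Assouad's method [18].

## III. Measurement Bounds for the SoS Image

We begin with the block-diagonal ensemble of [1].

**Theorem 1:** *(a) Let the $A_t$ be independent standard Gaussian matrices with $M\ge2$. For every $X\neq0$, Algorithm 1 satisfies*
$$\mathbb E\|\hat s-s\|^2\le C\sigma_k^2(X)+\frac{Ck}{M\sqrt{\Gamma_2}}\|X\|^2 .$$

*(b) Let the blocks have i.i.d. sub-Gaussian entries of mean zero and variance one. If $k\ge C\ln\Gamma$ and $M\le ck$, then every decoder has risk at least*
$$c\min\Big\{1,\frac{k}{M\sqrt\Gamma}\Big\}$$
*on $\mathcal F_{T,k}\cap\mathcal B_\Gamma$. In this part the constants also depend on the sub-Gaussian norm.*

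Our main result shows that other blocks do much better, and gives the limit for all of them.

**Theorem 2:** *Let $k\ge\Gamma^3$.*

*(a) If $M\le k$, then for every $X\in\mathcal B_\Gamma$ the design and decoder of Algorithm 2 satisfy*
$$\mathbb E\|\hat s-s\|^2\le C\sigma_k^2(X)+\frac{Ck\ln^2\Gamma}{M\Gamma}.$$

*(b) If $\Gamma\ge C$ and $M\le ck$, then every block-diagonal design and every decoder have risk at least*
$$c\min\Big\{1,\frac{k\ln(k/M)\ln\Gamma}{M\Gamma}\Big\}$$
*on $\mathcal F_{T,k}\cap\mathcal B_\Gamma$. This holds even if the subtree is known.*

The two logarithms have different sources. A node may collect its energy from many small coefficients or from a few large ones, and each of the logarithmically many sizes needs its own subsampling rate. In addition, a coefficient must exceed the noise by a factor $\sqrt{\ln\Gamma}$ to stand out from the false alarms in other channels.

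The absence of $N$ from these bounds is a benefit of the tree.

**Theorem 3:** *Let $k\ge\Gamma^3$, $\Gamma\ge C$, $N\ge Ck$ and $M\le ck$. Consider the data in $\mathcal B_\Gamma$ that is jointly $k$-sparse in the pixel basis. On this class, every block-diagonal design and every decoder have risk at least*
$$c\min\Big\{1,\frac{k\ln(N/k)}{M\Gamma}\Big\}.$$

Table I collects the consequences for balanced channels.

**Table I.** Total number of measurements for risk $\epsilon^2$ on $\mathcal B_T$, where $C\le T\le k^{1/3}$ and $T^{-1/3}\le\epsilon^2\le c$.

| Output | Model | Matrix | Measurements |
|---|---|---|---|
| All channels | Forest | Best possible | $\Theta(Tk)$ |
| SoS image | Forest | Gaussian blocks | $\Theta(\epsilon^{-2}k\sqrt T)$ |
| SoS image | Forest | Best blocks | $\Theta(\epsilon^{-2}k\log^2T)$ |
| SoS image | Joint, pixel basis | Best blocks | $\Omega(k\min\{T,\epsilon^{-2}\log(N/k)\})$ |
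| SoS image | Forest | Channels may be mixed | $\mathcal O(\epsilon^{-2}k)$ |

The first row is a dimension count. For the lower bound in the third row, either $M\ge k/\sqrt T$, which already gives the claim, or $\ln(k/M)\ge\frac12\ln T$ and Theorem 2(b) applies.

For the last row, form $T'=\lceil2/\epsilon^2\rceil$ combinations of the channels with independent $N(0,1/T')$ weights. Each combination is tree-sparse, so it is determined by $\mathcal O(k)$ measurements [2]. Their SoS value at $p$ is distributed as $s(p)\chi_{T'}/\sqrt{T'}$, and its mean squared error is at most $2s(p)^2/T'$.

Thus measuring the channels separately has an unbounded cost factor for the SoS image, even when their energies are balanced. No such factor arises in recovering the channels themselves.

## IV. Algorithm

Both decoders have two stages. The first computes a score $\hat\mu_v$ for every node and finds
$$\hat S\in\arg\max_{S'\in\mathcal S_k}\hat\mu(S')$$
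by dynamic programming [15].

For a pixel $p$, let $h_p=(\phi_v(p)\mathbf 1\{v\in\hat S\})_v$. The second stage uses separate measurements to compute an estimate $H_t$ of $\langle h_p,\theta_t\rangle^2$. The output is
$$\hat s(p)=\Big(\sum_tH_t\Big)_+^{1/2}.$$

We describe the matrices by their action on the coefficients $\theta=\theta_t$. A *sketch* of a vector $z$ is $b=Gz$, where $G$ is a fresh standard Gaussian matrix with $m$ rows. Its *back-projection* is $u=G^\top b/\|b\|$. Channels use independent random choices, and zero channels are ignored.

**Algorithm 1 (Gaussian blocks).** Let $m=\lfloor M/2\rfloor$ and take two sketches of each $\theta_t$.

1. From the first, compute $\omega_t=\|b_t\|^2/m^2$ and $\hat\mu_v=\sum_t\omega_t(u_{vt}^2-1)$.
2. From the second, compute
$$H_t=\frac{\langle Gh_p,b_t\rangle^2-\|h_p\|^2\|b_t\|^2}{m(m+1)}.$$

The second design amplifies randomly chosen coefficients. Let $J=\lceil\log_2\Gamma\rceil$. A *rank* is a random variable $L\in\{0,\dots,J\}$ with $\mathbb P(L\ge j)=2^{-j}$.

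Coefficients that contribute to the same pixel must be amplified together. Let $\ell=\lceil J/d\rceil$. For each $i\ge0$ and each cube of level $i\ell\le l_{\max}$, define a *window* $W$ as the set of nodes whose supports meet this cube and whose levels lie in $[i\ell,(i+2)\ell)$.

**Lemma 1:** *Each window has at most $C\Gamma^2$ nodes, and each node lies in at most $2K$ windows. For any $\hat S\in\mathcal S_k$, one can assign a window $W$ to each pixel so that the numbers*
$$\kappa_p=\|h_p\|^2+2^J\|(h_p)_{W^c}\|^2$$
*satisfy $\sum_p\kappa_p\le Ck$.*

**Algorithm 2 (Randomly scaled blocks).** If $M<C_0kJ^2/\Gamma$, where $C_0$ is a large constant, output zero. Otherwise let $m=\lfloor M/5\rfloor$. In each channel, draw independent ranks $L_v$ for the nodes and $L_W$ for the windows.

1. Take one sketch of $\theta$ and one of $(2^{L_v/2}\theta_v)_v$. For each, put
$$\omega=\min\{\|b\|^2/m^2,\bar\omega\},\qquad\bar\omega=\frac{2J}{m\Gamma}.$$
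The first sketch gives $\psi_v=\omega u_v^2\mathbf 1\{u_v^2>16J\}$, and the second gives $\psi'_v=\omega J\mathbf 1\{u_v^2>16J\}$. Let $\hat\mu_v=\sum_t(\psi_{vt}+\psi'_{vt})$.

2. Take three sketches of the same lifted vector
$$z=\Big[\theta;\ \big(2^{j/2}\mathbf 1\{L_W\ge j\}\,\theta_W\big)_{W,\ 1\le j\le J}\Big].$$

3. Fix a pixel, with its $h$, $W$ and $\kappa$. Let $f_0$ have $h$ in the first block. For $1\le j\le J$, let $f_j$ have $h_{W^c}$ in the first block and $2^{-j/2}h_W$ in block $(W,j)$. All other entries are zero. Let $V$ be spanned by the $f_j$ and all coordinate vectors of the blocks $(W,1),\dots,(W,J)$.

4. Fit each of the three sketches by least squares over $V$, obtaining $\hat z,\hat z',\hat z''$. Let RSS be the residual sum of squares of the first fit, and put $\tau=200J\kappa\,\mathrm{RSS}/m^2$.

5. Find the first $j\in\{0,\dots,L_W\}$ with $\langle f_j,\hat z\rangle^2>2^{-j}\tau$, and set
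$$H_t=2^j\langle f_j,\hat z'\rangle\langle f_j,\hat z''\rangle .$$
If there is no such $j$, set $H_t=0$.

All five sketches are linear in $x_t$, and none depends on $\hat S$. The design is therefore nonadaptive. Both decoders run in polynomial time.

## V. Applications and Limitations

The results apply when channels can be given different measurement matrices and only their combined magnitude is required. An example is the energy map of a multispectral image whose bands are coded separately.

Different blocks are essential, because identical channels measured by a common block give identical observations. The coils of a conventional pMRI scanner share one Fourier mask. Our theorems therefore describe the block-diagonal model of [1], and they are not a protocol for such scanners.

The guarantees hold for each fixed $X$, in expectation over the design. A uniform guarantee is impossible for $M<k$, since every block then annihilates a nonzero vector on any given subtree.

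The two parts of Theorem 2 match whenever $k/M$ is at least a fixed power of $\Gamma$. For milder compression, they differ by the factor $\ln\Gamma/\ln(k/M)$. We have not optimized the constants or the condition $k\ge\Gamma^3$, and we report no experiments.

## VI. Conclusion

The SoS image of forest-sparse data can be recovered from far fewer measurements than the channels that define it. At a fixed accuracy, the cost falls from $\Theta(Tk)$ to $\Theta(k\sqrt T)$ with Gaussian blocks, and to $\Theta(k\log^2T)$ with randomly scaled blocks. No block-diagonal design improves the last order.

## Appendix A: Common Estimates and Proof of Lemma 1

Let $\lambda_p=\sum_t\langle h_p,\theta_t\rangle^2$. Then $\sqrt{\lambda_p}$ is the SoS image of the data projected on $\hat S$. The triangle inequality at each pixel and Parseval's identity give
$$\|\hat s-s\|^2\le2\mu(\hat S^c)+2\sum_p\big(\hat s(p)-\sqrt{\lambda_p}\big)^2.\tag{1}$$

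Let $S$ attain $\sigma_k^2$. The choice of $\hat S$ implies $\hat\mu(S\setminus\hat S)\le\hat\mu(\hat S\setminus S)$. Hence, for any $D>0$,
$$\mu(\hat S^c)\le\sigma_k^2+\max_{R\subseteq S}\,[\mu(R)-D\hat\mu(R)]+D\max_{S'\in\mathcal S_k}\hat\mu(S'\setminus S).\tag{2}$$
We call the two maxima the *miss* and the *false alarm*.

We use two elementary facts. First, if $\xi>0$ and $\ln\mathbb Ee^{\xi Z_i}\le A$ for $i\le I$, then
$$\mathbb E\max_iZ_i\le(A+\ln I)/\xi.\tag{3}$$
Second, if $\mathbb EY>0$, then $(\mathbb EY-2Y)_+\le(Y-\mathbb EY)^2/\mathbb EY$, so
$$\mathbb E(\mathbb EY-2Y)_+\le\operatorname{Var}(Y)/\mathbb EY.\tag{4}$$

For a sketch of a fixed $z\ne0$, put $\bar z=z/\|z\|$. Since $G\bar z$ and $G(I-\bar z\bar z^\top)$ are independent, we may write
$$\|b\|=\chi\|z\|,\qquad u=\chi\bar z+(I-\bar z\bar z^\top)g,\tag{5}$$
where $\chi\sim\chi_m$ and $g\sim N(0,I)$ are independent.

**Lemma 2:** *Let $\lambda,\alpha,\beta\ge0$ and $\hat\lambda=\lambda+Z-U$, where $U\ge0$ and $\mathbb EZ^2\le\alpha\lambda+\beta^2$. Then*
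$$\mathbb E(\hat\lambda_+^{1/2}-\lambda^{1/2})^2\le2(\alpha+\beta+\mathbb EU).$$

*Proof.* Removing $U$ changes $\hat\lambda_+^{1/2}$ by at most $\sqrt U$. Also,
$$\big((\lambda+Z)_+^{1/2}-\lambda^{1/2}\big)^2\le\min\{|Z|,Z^2/\lambda\}.$$
If $\lambda>\beta$, the second entry has mean at most $\alpha+\beta$. Otherwise, the first has mean at most $\sqrt{\alpha\beta+\beta^2}\le\alpha+\beta$. ∎

*Proof of Lemma 1.* By locality, a window has at most $K\sum_{l<2\ell}2^{dl}\le C\Gamma^2$ nodes. A node qualifies for at most two values of $i$, and for at most $K$ cubes at each.

Pixels with $h_p=0$ have $\kappa_p=0$. For any other pixel, let $l_p$ be the largest level of a nonzero entry of $h_p$. Take $i=\max\{0,\lfloor l_p/\ell\rfloor-1\}$ and the window whose cube contains $p$. The nonzero entries of $h_p$ outside this window have levels below $l_p-\ell$.

Level $l$ contributes at most $K^22^{dl}/N$ to $\|h_p\|^2$. Since $2^{d\ell}\ge2^J$, we get $\kappa_p\le C2^{dl_p}/N$. Finally,
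$$\sum_p\frac{2^{dl_p}}N\le\sum_{v\in\hat S}|\operatorname{supp}\phi_v|\frac{2^{dl(v)}}N\le Kk.\qquad∎$$

## Appendix B: Proof of Theorem 1(a)

Write $q=(q_t)$ and $\omega=(\omega_t)$, so that $\|q\|=\|X\|^2/\sqrt{\Gamma_2}$.

**First stage.** Condition on the variables $\chi_t$ in (5). For $|R|\le k$, the vector $(\sqrt{\omega_t}u_{vt})_{v\in R,\,t\le T}$ is Gaussian. Its covariance has operator norm at most $\|\omega\|$ and squared Frobenius norm at most $k\|\omega\|^2$. Its mean has squared norm
$$A_R=\sum_t\chi_t^4\|\theta_{R,t}\|^2/m^2.$$
The conditional mean of $\hat\mu(R)$ is
$$E_R=\sum_t(\chi_t^4-\chi_t^2)\|\theta_{R,t}\|^2/m^2.$$

For $y\sim N(a,\sigma^2)$ and $|\xi|\sigma^2\le1/4$, direct integration gives
$$\ln\mathbb Ee^{\xi(y^2-\mathbb Ey^2)}\le2\xi^2\sigma^4+4\xi^2\sigma^2a^2.$$
Diagonalize the covariance and take $\xi=\pm1/(16\|\omega\|)$. The conditional log moment generating function of $\hat\mu(R)-E_R$ is then at most $k/128+|\xi|A_R/4$.

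Let $\Delta$ be the maximum of $|\hat\mu(R)-E_R|-A_R/4$ over the at most $2^k+(eK)^k$ sets in (2). By (3) and $\mathbb E\chi^4\le3m^2$,
$$\mathbb E\Delta\le Ck\,\mathbb E\|\omega\|\le Ck\|q\|/m.$$

The false alarm is at most $\frac54A_{S^c}+\Delta$, and $\mathbb EA_{S^c}\le3\sigma_k^2$.

For the miss, we have $\hat\mu(R)\ge\sum_{v\in R}Y_v-\Delta$, where
$$Y_v=\sum_t\big(\tfrac34\chi_t^4-\chi_t^2\big)\theta_{vt}^2/m^2 .$$
Here $\mathbb EY_v\ge\frac34\mu_v$ and $\operatorname{Var}Y_v\le C\mu_v\|q\|/m$. By (4), $\mathbb E(\mu_v-\frac83Y_v)_+\le C\|q\|/m$. Taking $D=8/3$ in (2) gives
$$\mathbb E\mu(\hat S^c)\le C\sigma_k^2+Ck\|q\|/m.$$

**Second stage.** Condition on $\hat S$. Put $a=\langle h_p,\theta_t\rangle$ and $a_\perp^2=q_t\|h_p\|^2-a^2$. By (5), with a scalar standard Gaussian $g$,
$$m(m+1)H_t=a^2(\chi^4-\chi^2)+2aa_\perp\chi^3g+a_\perp^2\chi^2(g^2-1).$$
Therefore $\mathbb EH_t=a^2$ and
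$$\operatorname{Var}H_t\le Ca^2q_t\|h_p\|^2/m+Cq_t^2\|h_p\|^4/m^2.$$
Lemma 2 applies to $\sum_tH_t$ with $U=0$ and $\alpha=\beta=C\|h_p\|^2\|q\|/m$. Since $\sum_p\|h_p\|^2=k$, the result follows from (1). ∎

## Appendix C: Proof of Theorem 2(a)

If $M<C_0kJ^2/\Gamma$, the zero output has error at most one and satisfies the bound. Otherwise, $k\ge\Gamma^3$ makes $m$ at least a large multiple of $\Gamma^2J^2$. Put
$$\eta=\frac{J^2}{m\Gamma}.$$
We must bound the error by $C\sigma_k^2+Ck\eta$. Note that $1/\Gamma\le k\eta$, because $m\le k$.

A rank satisfies
$$\mathbb E2^L\le2J,\qquad \frac12\Big(\frac1y-\frac1\Gamma\Big)\le\mathbb P(2^L\ge y)\le\frac1y,\tag{6}$$
where the lower bound requires $y\ge1$ and the upper bound holds for all $y>0$.

### 1) False alarm

The first two sketches measure $z_v=\sqrt{w_v}\theta_v$, with $w_v=1$ and $w_v=2^{L_v}$ respectively. By (5),
$$u_v=g_v+\gamma\bar z_v,\qquad\gamma=\chi-\langle g,\bar z\rangle.$$
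Each of the pairs $(\chi,g)$ and $(\chi,\gamma)$ is independent of the ranks. Put $\rho^2=\|z\|^2-w_v\theta_v^2$, which is independent of $w_v$.

Either $u_v^2\le4\gamma^2\bar z_v^2$ or $u_v^2\le4g_v^2$. In the first case,
$$\psi_v\le\frac{4\chi^2\gamma^2\theta_v^2}{m^2},\qquad
\psi'_v\le\frac{J\chi^2}{m^2}(\rho^2+w_v\theta_v^2)\,\mathbf 1\{\gamma^2w_v\theta_v^2>4J\rho^2\}.$$
By (6), the average of the last bound over $w_v$ is at most $\chi^2(\gamma^2/4+2J^2)\theta_v^2/m^2$. Both bounds thus have mean at most $C\theta_v^2$. Their sum over all channels and all $v\notin S$ has mean at most $C\sigma_k^2$.

In the second case, the score is at most
$$\varepsilon_{vt}=4\omega_tg_{vt}^2\mathbf 1\{g_{vt}^2>4J\}.$$
Treat each of the two sketches separately. Given the $\omega_t$, these variables are independent. Convexity gives
$$\mathbb E\big[e^{\varepsilon_{vt}/(16\bar\omega)}\,\big|\,\omega_t\big]\le1+\frac{\omega_t}{\bar\omega}\,\mathbb E\big[e^{g^2/4}\mathbf 1\{g^2>4J\}\big]\le1+\frac{\sqrt2\,\omega_t}{\bar\omega\Gamma}.$$
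Using (3) and $\sum_t\mathbb E\omega_t\le2J/m$, we obtain
$$\mathbb E\max_{S'\in\mathcal S_k}\sum_{v\in S'}\sum_t\varepsilon_{vt}\le Ck\Big(\bar\omega+\frac{J}{m\Gamma}\Big)\le Ck\eta.$$
The expected false alarm is therefore at most $C\sigma_k^2+Ck\eta$.

### 2) Miss

Fix a node and a channel. For either sketch, let $\mathcal E$ be the event
$$\chi^2\ge m/2,\qquad|\langle g,\bar z\rangle|\le\sqrt m/5,\qquad g_v^2\le4J.$$
Given the ranks, it fails with probability at most $1/\Gamma\le1/2$. Put $\delta_0=400J/m\le1/2$. On $\mathcal E$ we have $\gamma\ge\sqrt m/2$, and hence
$$\bar z_v^2\ge\delta_0\quad\Longrightarrow\quad u_v^2\ge m\bar z_v^2/8>16J.\tag{7}$$

*Large coefficients.* Suppose that $\theta_v^2\ge\delta_0q_t$, and use the first sketch. On $\mathcal E$ we have $\omega\ge q_t/(2m)$, so (7) gives $\psi_v\ge\theta_v^2/16$. Thus
$$\mathbb E(\theta_v^2-16\psi_v)_+\le\theta_v^2/\Gamma.\tag{8}$$

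*Small coefficients.* Suppose that $0<\theta_v^2<\delta_0q_t$, and use the second sketch. We always have $\rho^2\ge q_t/2$. By Markov's inequality, $\rho^2\le4Jq_t$ with probability at least $1/2$. Fix such a $\rho$, and put $y=2\delta_0\rho^2/\theta_v^2\ge1$.

If $w_v\ge y$, then $\bar z_v^2\ge\delta_0$. If $\mathcal E$ also holds, then $\psi'_v\ge J\rho^2/(2m)$, because $\rho^2/(2m)\le\bar\omega$. By (6),
$$\mathbb E[\psi'_v\mid\rho]\ge\frac14\Big(\frac1y-\frac1\Gamma\Big)\frac{J\rho^2}{2m}\ge\frac{\theta_v^2}{6400}-\frac{\eta q_t}2.$$
Since $\psi'_v\ge0$, it follows that
$$\theta_v^2\le C(\mathbb E\psi'_v+\eta q_t).\tag{9}$$

The sum $Y_v=\sum_t\psi'_{vt}$ has independent terms in $[0,2\eta]$. By (4), $\mathbb E(\mathbb EY_v-2Y_v)_+\le2\eta$. Combining this with (8) and (9), for a large constant $D$,
$$\mathbb E(\mu_v-D\hat\mu_v)_+\le\mu_v/\Gamma+C\eta.$$
Sum over $v\in S$ and apply (2):
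$$\mathbb E\mu(\hat S^c)\le C\sigma_k^2+Ck\eta.\tag{10}$$

### 3) Pixel estimates

Condition on $\hat S$, and fix a pixel and a channel. Now let $z$ be the lifted vector, and put
$$a=\langle h,\theta\rangle,\qquad\rho=\|P_{V^\perp}z\|,\qquad\nu=\kappa\rho^2/m,$$
where $P$ denotes orthogonal projection. By construction, $\|f_j\|^2\le2^{-j}\kappa$, and $\langle f_j,z\rangle=a$ whenever $j\le L_W$. Lemma 1 gives $m_0:=\dim V\le J|W|+2\le m/4$ and
$$\mathbb E\nu\le CJ\kappa q_t/m,\qquad\nu\le C\Gamma\kappa q_t/m.\tag{11}$$

Write $\hat z=P_Vz+\zeta$, and define $\zeta'$ and $\zeta''$ in the same way. Changing $L_W$ changes $z$ only within $V$. Consequently, *the three errors and RSS do not depend on $L_W$*.

The vector $GP_{V^\perp}z$ is Gaussian noise, independent of the restriction of $G$ to $V$. Given the ranks, the standard distributions of Gaussian least squares [17] are therefore
$$\mathrm{RSS}\sim\rho^2\chi^2_{m-m_0},\qquad\langle f_j,\zeta\rangle\sim\rho\|f_j\|\,g/\chi_{m-m_0+1},\tag{12}$$
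with a standard Gaussian $g$ independent of the denominator. In particular, each error $\langle f_j,\zeta\rangle$ is centered, with variance at most $2^{1-j}\nu$.

Let $j^*$ be the first $j\in\{0,\dots,J\}$ for which
$$(a+\langle f_j,\zeta\rangle)^2>2^{-j}\tau,$$
and let $j^*=\infty$ if there is none. This index is determined by the $\sigma$-field $\mathcal G$ generated by the ranks of the other windows and the first of the three matrices. If $j^*=\infty$, then $H=0$. Otherwise,
$$H=2^{j^*}\mathbf 1\{L_W\ge j^*\}\,(a+\langle f_{j^*},\zeta'\rangle)(a+\langle f_{j^*},\zeta''\rangle).$$
Given $\mathcal G$, the variables $L_W,\zeta',\zeta''$ are independent. On $\{j^*<\infty\}$ we obtain
$$\mathbb E[H\mid\mathcal G]=a^2,\qquad\mathbb E[H^2\mid\mathcal G]\le2^{j^*}(a^2+2^{1-j^*}\nu)^2.\tag{13}$$

Let $\mathcal E'\in\mathcal G$ be the event
$$100J\nu\le\tau\le400J\nu,\qquad\langle f_j,\zeta\rangle^2\le25J\nu\,2^{-j}\ \text{ for all }j.$$
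By (12), given the ranks, it fails with probability at most
$$(J+1)e^{-6J}+CJe^{-cm}\le\Gamma^{-4}.$$
On $\mathcal E'$, passing test $j$ implies $a^2\ge25J\nu2^{-j}$, and failing it implies $a^2\le CJ\nu2^{-j}$. There are three cases.

- If $j^*=0$, then (13) gives $\operatorname{Var}(H\mid\mathcal G)\le6\nu a^2$.
- If $1\le j^*<\infty$, then test $j^*-1$ failed, so $\operatorname{Var}(H\mid\mathcal G)\le4\cdot2^{j^*}a^4\le CJ\nu a^2$.
- If $j^*=\infty$, then $H=0$ and $a^2\le CJ\nu/\Gamma$.

Outside $\mathcal E'$, (13) bounds the conditional variance by $4\Gamma a^4+8\nu^2$.

Now write $\sum_tH_t=\lambda_p+Z-U$, where
$$Z=\sum_t(H_t-\mathbb E[H_t\mid\mathcal G_t]),\qquad U=\sum_ta_t^2\mathbf 1\{j_t^*=\infty\}.$$
The channels are independent. From (11), $q_t\le1/\Gamma$ and $\sum_tq_t\le1$, we get
$$\mathbb EZ^2\le C\kappa_p\eta\lambda_p+4\lambda_p^2/\Gamma^3+C(\kappa_p\eta)^2,\qquad\mathbb EU\le C\kappa_p\eta+\lambda_p/\Gamma^4.$$
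By Lemma 2, the mean squared error at $p$ is at most $C(\kappa_p\eta+\lambda_p/\Gamma)$. By Lemma 1 and $\sum_p\lambda_p\le1$, the sum over all pixels is at most $Ck\eta$. Together with (1) and (10), this proves the claim. ∎

## Appendix D: Proofs of the Lower Bounds

### 1) A common construction

Let $n=\lfloor k/(2K)\rfloor$, and take disjointly supported basis vectors $\phi_1,\dots,\phi_{2n}$ from one subtree in $\mathcal S_k$. Choose a uniformly random $n$-subset $B$ of their indices, and call the other indices *test nodes*. For $t\le\Gamma$, put
$$x_t=\frac1{\sqrt{4n\Gamma}}\Big(\sum_{i\in B}g_{it}\phi_i+\sum_{i\notin B}\xi_{it}\phi_i\Big),\tag{14}$$
where the $g_{it}$ are independent standard Gaussians. The remaining channels are zero.

Each test node is independently *off* or *on* with probability $1/2$. If it is off, its row $\xi_i=(\xi_{it})_t$ is zero. If it is on, the row has i.i.d. entries from a law specified below.

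The data is forest-sparse. It belongs to $\mathcal B_\Gamma$ if
$$\sum_ig_{it}^2\le2n\quad\text{and}\quad\sum_i\xi_{it}^2\le2n\qquad\text{for all }t.\tag{15}$$
The Gaussian part of this condition fails with probability at most $\Gamma e^{-cn}$.

**Lemma 3:** *Suppose that (15) holds with probability at least $0.99$, and that an on row satisfies $\|\xi_i\|^2\ge\Gamma\delta/2$ with probability at least $0.99$. Suppose also that every test of the state of a uniformly random test node errs with probability at least $1/4$. Then the risk on $\mathcal F_{T,k}\cap\mathcal B_\Gamma$ is at least $c\delta$.*

*Proof.* The restriction of $s$ to the support of $\phi_i$ has squared norm $\|\xi_i\|^2/(4n\Gamma)$. Declare the node on if the restriction of $\hat s$ has squared norm above $\delta/(32n)$.

With probability at least $0.23$, this test errs, (15) holds, and the row is either off or has squared norm at least $\Gamma\delta/2$. The squared error on that support is then at least $\delta/(32n)$. Summing over the $n$ test nodes gives
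$$\mathbb E\big[\|\hat s-s\|^2\mathbf 1\{X\in\mathcal B_\Gamma\}\big]\ge c\delta.$$
Since $X$ is independent of the design, the left side is at most the risk. ∎

To analyze a test of node $i$, reveal the design, the set $B$ and all other test rows. Let $A_{t,B}$ be the matrix with columns $A_t\phi_j$, $j\in B$. Up to scaling, the remaining observation in channel $t$ is $\xi_{it}A_t\phi_i+A_{t,B}g_t$. Define
$$r_{it}=\inf\{\|y\|^2:A_{t,B}y=A_t\phi_i\}\in[0,\infty].$$
If $r_{it}$ is finite and $y$ attains it, the observation is a function of $\xi_{it}y+g_t$. It is therefore no more informative than
$$\sqrt{r_{it}}\,\xi_{it}+N(0,1).\tag{16}$$
If $r_{it}=\infty$, we reveal $\xi_{it}$.

The leverage score of a column is the least squared norm of a representation of that column by all columns. The scores of a matrix sum to its rank. For the last column of $[A_{t,B},A_t\phi_i]$, the score is
$$\min_a\{a^2+(1-a)^2r_{it}\}=\frac{r_{it}}{1+r_{it}},$$
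interpreted as one if $r_{it}=\infty$. Given $B\cup\{i\}$, the random test node $i$ is uniform in this set. Thus every design satisfies, in every channel,
$$\mathbb E\min\{r_{it},1\}\le2M/n.\tag{17}$$

### 2) Proof of Theorem 1(b)

Let an on row have uniform entries in $\{\pm\sqrt\delta\}$, with $\delta\le1$. The first two hypotheses of Lemma 3 hold because $n\ge C\ln\Gamma$.

We use [16, Theorem 5.39]: an $n\times M$ matrix with independent isotropic sub-Gaussian rows has least singular value at least $\sqrt n-C\sqrt M-y$, with probability at least $1-2e^{-cy^2}$. Hence, with probability at least $0.99$, all $\Gamma$ matrices $A_{t,B}$ have least singular value at least $\sqrt n/2$.

The theorem applies directly in the Gaussian case. For general entries, the columns of $A_{t,B}$ may be dependent, and we argue as follows. For a fixed unit $a\in\mathbb R^M$, the vector $A_t^\top a$ has independent sub-Gaussian entries of variance one. The quantity $\|A_{t,B}^\top a\|$ is the norm of its projection on an $n$-dimensional subspace. By the Hanson–Wright inequality [19], its square lies in $[3n/4,5n/4]$ except with probability $2e^{-cn}$. A $1/4$-net of size $9^M$ then gives $\|A_{t,B}A_{t,B}^\top-nI\|\le n/2$. Since $M\le cn$, the same conclusion follows.

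On this event, $r_{it}\le4\|A_t\phi_i\|^2/n$. Also $\mathbb E\|A_t\phi_i\|^4\le CM^2$. By Markov's inequality, with probability at least $0.98$,
$$\sum_tr_{it}^2\le C\Gamma M^2/n^2.$$
The $\chi^2$ divergence of the on law from the off law in (16), over all channels, is
$$\prod_t\cosh(\delta r_{it})-1\le\exp\Big(\frac{\delta^2}2\sum_tr_{it}^2\Big)-1.$$
Take $\delta=\min\{1,cn/(M\sqrt\Gamma)\}$ with $c$ small. The divergence is then at most $0.1$ on the above event. The expected total variation distance is below $1/2$, so every test errs with probability at least $1/4$. Lemma 3 completes the proof. ∎

### 3) Proof of Theorem 2(b)

Put $F=\min\{n/M,\Gamma\}$, which exceeds a large constant by hypothesis, and let
$$\delta=\min\Big\{1,\frac{F\ln F\ln\Gamma}{1000\,\Gamma}\Big\}.$$
An entry of an on row equals $\sqrt{\delta/\pi}$ with probability $\pi$, and is zero otherwise. We will choose
$$\pi\in[400/\Gamma,\ 400F^{1/5}/\Gamma]\tag{18}$$
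according to the law of the design. In this range, $\pi\le\Gamma^{-3/4}$.

Chebyshev's inequality gives the second hypothesis of Lemma 3. The condition on $\xi$ in (15) fails with probability at most $\Gamma e^{-n\pi/3}$. As $n\ge c\Gamma^3$, the first hypothesis also holds.

For the third, use the squared Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products. It is at most twice the total variation distance and at most the $\chi^2$ divergence. Also, the total variation distance is at most $d_H$ [18]. In one channel, (16) gives
$$d_H^2\le\min\{2\pi,\ \pi^2(e^{\delta r_{it}/\pi}-1)\}.$$

Put $y=\pi\ln\Gamma/(4\delta)$. If $r_{it}\le y$, this bound is at most $\Gamma^{-5/4}$. Write $r=r_{it}$ for a uniformly random $t\le\Gamma$. The distance between the full observations then satisfies
$$\mathbb Ed_H^2\le\Gamma^{-1/4}+2\pi\Gamma\,\mathbb P(r>y)=\Gamma^{-1/4}+\frac{8\delta\Gamma}{\ln\Gamma}\,y\,\mathbb P(r>y).\tag{19}$$

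As $\pi$ ranges over (18), $y$ ranges over $[y_0,F^{1/5}y_0]$, where
$$y_0=\max\Big\{\frac{100\ln\Gamma}\Gamma,\ \frac{10^5}{F\ln F}\Big\}.$$
This interval lies in $(0,1]$. By (17), $\int_0^1\mathbb P(r>y)\,dy\le2/F$. The integral of $1/y$ over the interval is $\frac15\ln F$, so some $y$ in it satisfies
$$y\,\mathbb P(r>y)\le\frac{10}{F\ln F}.$$

For the corresponding $\pi$, the right side of (19) is at most $\Gamma^{-1/4}+0.08\le1/4$. The expected total variation distance is thus at most $1/2$, and Lemma 3 gives risk at least $c\delta$.

If $F=\Gamma$, then $\delta\ge c$. Otherwise, $F\ge ck/M$ and $\ln F\ge\frac12\ln(k/M)$. The stated bound follows in both cases. ∎

### 4) Proof of Theorem 3

Now let $n=\lfloor k/2\rfloor$, and form $2n$ disjoint groups of $N'=\lfloor N/(2n)\rfloor$ pixels. Let the $\phi_i$ be indicators of independent uniform pixels, one from each group. Use (14), but give each test row a single nonzero entry $\sqrt{\Gamma\delta}$ in an independent uniform channel $t\le\Gamma$, where $\delta\le1$.

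The data is jointly $k$-sparse, and (15) holds with probability at least $0.99$. Conditioning on all the $\phi_i$ shows that (17) remains valid. With $y=20M/n\le1$, a random test node therefore has $r_{it}\le y$ in its active channel with probability at least $0.9$.

Reveal everything except the Gaussian coefficients and the pixel chosen in group $i$. Let $P_v$ be the law of the observation when this pixel is $v$, and let $P_0$ be the law with the entry removed. For each candidate $v$ whose value of $r_{it}$ is at most $y$, (16) and the Cauchy–Schwarz inequality give
$$P_v(\hat v=v)\le e^{\Gamma\delta y/2}P_0(\hat v=v)^{1/2}$$
for any guess $\hat v$. Averaging over $v$, the probability of a correct guess is at most $0.1+e^{\Gamma\delta y/2}/\sqrt{N'}$. For
$$\delta=\min\Big\{1,\frac{\ln N'}{2\Gamma y}\Big\}$$
and $N'$ large, this probability is below $1/2$.

Take $\hat v$ to be the location of the largest entry of $\hat s$ in the group. A wrong guess implies a squared error of at least $\delta/(8n)$ in that group. Summing over the test groups on the event (15), as in Lemma 3, gives risk at least $c\delta$. ∎

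## References

[1] C. Chen, Y. Li, and J. Huang, "Forest sparsity for multi-channel compressive sensing," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1211.4657.

[2] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] J. Y. Park, H. L. Yap, C. J. Rozell, and M. B. Wakin, "Concentration of measure for block diagonal matrices with applications to compressive signal processing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] P. B. Roemer, W. A. Edelstein, C. E. Hayes, S. P. Souza, and O. M. Mueller, "The NMR phased array," *Magn. Reson. Med.*, vol. 16, 1990.

[5] A. Majumdar and R. Ward, "Calibration-less multi-coil MR image reconstruction," *Magn. Reson. Imaging*, 2012.

[6] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898.

[7] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

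[8] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," in *Proc. ISIT*, 2021; arXiv:2102.00235.

[9] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," in *Proc. STOC*, 2005.

[10] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[11] H. Jowhari, M. Sağlam, and G. Tardos, "Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems," in *Proc. PODS*, 2011.

[12] W. Swartworth and D. P. Woodruff, "Tight lower bounds for $\ell_2$ sampling," in *Proc. PODS*, 2026, doi:10.1145/3801915.

[13] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[14] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

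[15] C. Cartis and A. Thompson, "An exact tree projection algorithm for wavelets," *IEEE Signal Process. Lett.*, vol. 20, 2013.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[17] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982, Sec. 3.2.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009, Ch. 2.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
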